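# Classifying Resolute Majoritarian Rules with Overlapping Agenda Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping agenda separability requires that compatible outcomes on two sub-agendas, logically independent given their common issues, combine into the outcome on the whole agenda. Lang, Slavkovik and Vesic introduced this property and asked which rules satisfy it. We answer their question for resolute rules that are defined on all constrained agendas and are anonymous, unanimous, majority-preserving, and neutral up to the order in which issues are listed. For every odd number of agents, at least three, such a rule satisfies the property if and only if it is a *graded ranked agenda rule*. These rules accept majority judgments greedily, with priorities that depend only on support, on three yes/no entailment tests, and on the listing order. No rationality, monotonicity or continuity condition is assumed. As consequences, we axiomatise the ranked agenda rule and show that every rule in the class has a $\Delta_2^p$-complete outcome problem.

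## 1 Introduction

Deciding each issue independently of the others leads, on sufficiently interconnected agendas and under mild conditions, to dictatorship [2]. Lang, Slavkovik and Vesic [7] proposed to keep independence only between parts of an agenda that do not constrain each other. Their stronger version of this idea, *overlapping agenda separability* (OAS), allows the parts to share issues. Among the rules they examined, only the maximum Condorcet rule MC and the ranked agenda rule RA satisfy it. They left open the characterisation of separable rules.

OAS looks too weak to support a characterisation. It says nothing when the outcomes on the two parts conflict, and it does not apply directly to an indecomposable agenda, such as the preference agenda.

We show that OAS nevertheless determines a resolute rule on every agenda, up to finitely many choices. Our standing assumptions are anonymity, unanimity, majority-preservation and neutrality up to listing order. Under them, the rule must rank the majority judgments and accept them one by one whenever consistency allows. The rank of a judgment can depend on its support, on its position in the list, and on exactly three further facts:

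- whether it follows from some consistent judgments on the other issues;
- whether it follows from some agent's judgments on the other issues;
- whether its negation follows from some agent's judgments on the other issues.

The closest earlier characterisations are due to Nehring and Pivato. They obtain additive majority rules from supermajority efficiency and a condition on independent agendas [10], and the median rule from a form of supermajority efficiency, reinforcement and continuity [11]. Supermajority efficiency already prescribes how conflicting majorities compare. Our assumptions do not, and they do not require the rule to maximise anything or to behave consistently when feasible outcomes are removed. Greedy procedures go back to Tideman [12] and List [9]. Lexicographic orders were axiomatised by Fishburn [4], starting from a given preference relation. Dietrich [1] uses entailment within an individual judgment set to measure the strength of a judgment. In our result, such measures emerge from the axioms.

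Section 2 fixes the framework. Section 3 defines the rules and states the theorem, whose proof is completed in Sections 4 and 5. Section 6 derives consequences, and Section 7 discusses the scope of the result.

## 2 Preliminaries

An *issue* is a pair $\varphi,\neg\varphi$ of propositional formulas. An *agenda* $\mathcal A$ is a finite list of issues with a consistent integrity constraint $\Gamma$. Sub-agendas inherit both $\Gamma$ and the order. We write $\mathcal J_{\mathcal A}$ for the set of complete, $\Gamma$-consistent judgment sets. For a profile $P\in\mathcal J_{\mathcal A}^n$, the *support* $N(P,\varphi)$ is the number of agents who accept $\varphi$, and $m(P)$ is the set of judgments with support above $n/2$.

A *resolute rule* assigns one set $R(P)\in\mathcal J_{\mathcal A}$ to every constrained agenda and profile. We call it *admissible* if it has the following properties (see [8] for the last two).

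- **Neutrality.** A bijection between two agendas that preserves negation, the order of issues, consistency and inconsistency carries outcomes to outcomes.
- **Anonymity.** Permuting the agents does not change the outcome.
- **Unanimity.** $R(P)$ contains every judgment accepted by all agents.
- **Majority-preservation.** If $m(P)$ is consistent, then $m(P)\subseteq R(P)$.

For even $n$ there is no admissible rule, as one evenly split issue shows. We therefore fix an odd $n\ge3$.

**Definition 1** ([7], resolute case). Sub-agendas with $\mathcal A_1\cup\mathcal A_2=\mathcal A$ form an *independent overlapping decomposition* if $J^1\cup J^2$ is consistent whenever $J^1\in\mathcal J_{\mathcal A_1}$ and $J^2\in\mathcal J_{\mathcal A_2}$ agree on the common issues. A rule satisfies *OAS* if, for every such decomposition and profile,
$$R(P)=R(P_{\downarrow\mathcal A_1})\cup R(P_{\downarrow\mathcal A_2})$$
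whenever the two outcomes on the right agree on the common issues.

**Set notation.** Assign to each rational number $k$ a majority coalition $S(k)$, so that each majority coalition occurs densely. We regard $k$ as an issue, placed at position $k$, whose majority judgment is accepted exactly by $S(k)$. We identify a judgment set with the set of issues on which it follows the majority. Agent $i$ thus reports $v_i=\{k:i\in S(k)\}$, restricted to the agenda.

A *problem* on a finite set $K$ of issues is a family $X\subseteq2^K$ containing every $v_i\cap K$. Each agenda and profile gives a problem. Each problem arises in this way, using one atom per issue and a suitable $\Gamma$. So we write $R(X)\in X$, and say that $k$ *wins* if $k\in R(X)$ and *loses* otherwise. Majority-preservation says that $R(X)=K$ if $K\in X$.

A *copy* of $X$ is its image under an increasing map $f$ such that $S(f(k))=\pi S(k)$ for a fixed permutation $\pi$ of the agents. An admissible rule commutes with copying. In particular, we can keep some issues fixed and move the others to unused positions. All auxiliary issues below are *fresh* in this sense.

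For problems $X$, $X_1$, $X_2$ on $K$, $K_1$, $K_2$, define the projection and the join by
$$X|_L=\{z\cap L:z\in X\},\qquad X_1\bowtie X_2=\{z\subseteq K_1\cup K_2: z\cap K_1\in X_1,\ z\cap K_2\in X_2\}.$$
OAS now reads: if $X_1$ and $X_2$ have the same projection on $K_1\cap K_2$, and their outcomes agree there, then $R(X_1\bowtie X_2)=R(X_1)\cup R(X_2)$.

We write $z+k$ for $z\cup\{k\}$, $z-k$ for $z\setminus\{k\}$, and $\oplus$ for symmetric difference. For a family $U$, we put $U+k=\{z+k:z\in U\}$.

## 3 Graded Ranked Agenda Rules

A set $J\in\mathcal J_{\mathcal A}$ *forces* $\psi\in J$ if its judgments on the other issues, together with $\Gamma$, entail $\psi$. A non-unanimous judgment $\varphi\in m(P)$ holds

- *credential 0* always;
- *credential 1* if some member of $\mathcal J_{\mathcal A}$ forces $\varphi$;
- *credential 2* if some agent's judgment set forces $\varphi$;
- *credential 3* if some agent's judgment set forces $\neg\varphi$.

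**Definition 2.** A *scale* is a weak order on the pairs $(s,c)$ with $n/2<s<n$ and $c\in\{0,1,2,3\}$, together with a direction, left-to-right or right-to-left, for each indifference class. The *level* of $\varphi$ is the highest class containing a pair $(N(P,\varphi),c)$ such that $\varphi$ holds credential $c$.

The *graded ranked agenda rule* of the scale first accepts the unanimous judgments. It then considers the other majority judgments by decreasing level, following the direction of each level within it. A judgment is accepted if it is consistent with the decisions already made, and otherwise its negation is accepted.

The rule RA of [7] returns all outcomes of this greedy procedure for orders of non-increasing support. The scale that compares only $s$ gives RA with ties broken by the list.

**Example 1.** On the preference agenda, an agent's ranking forces $xPy$ exactly when it places $x$ above $y$ with another alternative in between. Consider the rankings $adbc$, $dbca$ and $dcab$. The majority has the cycle $aPb,\ bPc,\ cPa$, each with support 2, and RA may give up any of the three. Of these, only $aPb$ holds credential 2. A scale that puts $(2,2)$ strictly on top retains $aPb$, however the issues are listed.

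**Theorem 1.** *Let $n\ge3$ be odd. A resolute rule is admissible and satisfies OAS if and only if it is a graded ranked agenda rule.*

The *type* of a non-unanimous issue $k$ in $X$ is the triple $(S,B,e)$, where
$$S=S(k),\qquad B=\{i:(v_i\cap K)\oplus\{k\}\notin X\},$$
and $e=0$ if $X$ is closed under deleting $k$, with $e=1$ otherwise. When $e=0$ we call $k$ *retractable*, and then $B\cap S=\emptyset$. Credentials 1, 2 and 3 mean $e=1$, $B\cap S\neq\emptyset$ and $B\setminus S\ne\emptyset$, respectively. Put
$$(S,B,e)\vee(S,B',e')=(S,B\cup B',\max(e,e')).$$

**Observation 1.** If $X_1$ and $X_2$ have the same projection on their overlap, the type of $k$ in $X_1\bowtie X_2$ is the $\vee$ of its types in the parts that contain it.

Indeed, reversing $k$ in a member of the join gives a member exactly when it does so in each part, and every member of a part extends to the join.

Given a ranking of issues, $x$ is *lexicographically greater* than $y$ if the highest issue of $x\oplus y$ belongs to $x$. The greedy procedure returns the lexicographic maximum of $X$.

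**Proposition 1.** *Every graded ranked agenda rule is admissible and satisfies OAS.*

*Proof.* Admissibility is immediate. A set $y\in X$ is the lexicographic maximum exactly when each $k\notin y$ is *blocked*: no member of $X$ contains $k$ together with all elements of $y$ ranked above $k$.

Let $X_1,X_2$ satisfy the hypothesis of OAS, and put $y=R(X_1)\cup R(X_2)$. By Observation 1, the level of an issue in the join is the highest of its levels in the parts. For $k\notin y$, choose a part in which $k$ has this level. There $k$ is blocked by winners ranked above it. Their levels can only rise in the join, so $k$ is blocked in the join too. ∎

## 4 From Agendas to Frames

In Sections 4 and 5, $R$ is admissible and satisfies OAS. The aim of this section is to study a few issues at a time, with the rest of the agenda held fixed. We say that $L$ *determines* $X$ if distinct members of $X$ have distinct intersections with $L$.

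**Lemma 1.** *Let $x\in X$. Suppose that each issue outside $x$ lies in a set $L$ such that $R(X|_L)=x\cap L$ and $x\cap L$ determines $X|_L$. Then $R(X)=x$.*

*Proof.* Majority-preservation gives $R(X|_x)=x$. Add the sets $L$ one at a time. If $K'\supseteq x$, then $K'\cap L$ determines $X|_L$, so $X|_{K'\cup L}=X|_{K'}\bowtie X|_L$. By OAS the outcome remains $x$. ∎

A *gadget* for $k$ is a problem in which $k$ loses and which is determined by its winners.

**Lemma 2.** *(a) Every non-unanimous issue has a gadget.*

*(b) Let $Y$ be a problem on $C$, and let $b\in Y$ contain all its unanimous issues. There is a problem $Y^+$ with $Y^+|_C=Y$ and $R(Y^+)\cap C=b$.*

*Proof.* (a) Let $s=|S(k)|$, so $2\le s\le n-1$. Take one issue for each coalition of size $s$, and let the problem consist of the agents' sets alone. Its outcome is the set of some agent $i$. The coalitions of size $s$ containing $i$ separate any two agents, so the winners determine the problem. Some issue loses, and a suitable copy puts $k$ in its place.

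(b) Join to $Y$ a gadget for each $k\in C\setminus b$. A non-unanimous issue takes both values, so $Y$ and the gadgets are projections of this join. Apply Lemma 1 to the union of $b$ and the outcomes of the gadgets. ∎

**Definition 3.** Let $D$ be a finite set of non-unanimous issues. A *frame* on $D$ is a set of non-empty families in $2^D$, called *fibres*, with a distinguished *main fibre* $\Delta$ and distinguished fibres $V_i\ni v_i\cap D$ for $i=1,\dots,n$.

If $D$ consists of issues of $X$, the fibre of $X$ through $z\in X$ is $\{u\cap D:u\in X,\ u\setminus D=z\setminus D\}$. The *frame of $X$ at $D$* consists of these fibres, with $\Delta$ the fibre through $R(X)$ and $V_i$ the fibre through agent $i$'s set.

**Lemma 3.** *The set $R(X)\cap D$ depends only on the frame of $X$ at $D$.*

*Proof.* Let $X$ on $D\cup C$ and $X'$ on $D\cup C'$ have the same frame at $D$. We may take $D,C,C'$ disjoint. Let $Y$ consist of all $c\cup c'$, with $c\in X|_C$ and $c'\in X'|_{C'}$, such that the fibre of $X$ over $c$ equals the fibre of $X'$ over $c'$.

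Then $Y$ is a problem that projects onto $X|_C$ and onto $X'|_{C'}$. It contains $b=(R(X)\cup R(X'))\setminus D$, and $b$ contains its unanimous issues. Take $Y^+$ from Lemma 2(b). Then $X\bowtie Y^+=X'\bowtie Y^+$. By OAS, the outcome of this problem agrees on $D$ with both $R(X)$ and $R(X')$. ∎

A *code* is a set $M$ of fresh non-unanimous issues with a list of distinct subsets $c_0,\dots,c_t$, where $c_0=M$ and $c_i=v_i\cap M$ for $1\le i\le n$. We require every issue in $M$ to have a *twin*, that is, another issue belonging to the same subsets. Arbitrarily long codes exist in any interval of positions and with any support size $s\in(n/2,n)$: take many pairs of twins for each coalition of size $s$.

List the fibres of a frame as $\Phi_0=\Delta,\ \Phi_1=V_1,\dots,\Phi_n=V_n,\ \Phi_{n+1},\dots,\Phi_t$. Its *realisation* by a code is the problem
$$\{c_r\cup z:0\le r\le t,\ z\in\Phi_r\}.$$
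If all issues of $M$ win, the realisation has the given frame at $D$.

**Lemma 4.** *The outcome $R(X)$ is maximal in $X$ under inclusion.*

*Proof.* Suppose $R(X)\subsetneq x\in X$, and put $D=x\setminus R(X)$. These issues are non-unanimous, and the main fibre at $D$ contains $D$. A realisation of this frame therefore contains $M\cup D$, which is its outcome by majority-preservation. Lemma 3 gives $D\subseteq R(X)$, a contradiction. ∎

To realise arbitrary frames, we need codes that always win. We find them through an auxiliary order.

Call a finite set $K$ of non-unanimous issues *rich* if any two of $\emptyset,K,v_1\cap K,\dots,v_n\cap K$ differ on at least four issues. Adding non-unanimous issues preserves richness, and four issues for each coalition of a fixed size form a rich set. For rich $K$, let
$$T_K=\{K-k:k\in K\}\cup\{\emptyset,v_1\cap K,\dots,v_n\cap K\}.$$
By Lemma 4, $R(T_K)=K-w(K)$ for some issue $w(K)$. Members of $T_K$ differ on at least two issues, so the winners determine $T_K$. Also, any two issues take all four pairs of values in $T_K$.

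For $j\ne k$, write $j\rhd k$ if $w(K)=k$ for some rich $K\ni j$. We call such a problem $T_K$, with its other issues fresh, a *duel* $T(j,k)$.

**Lemma 5.** *The relation $\rhd$ is a strict linear order on the non-unanimous issues. Every finite set of such issues lies below some code of any required length.*

*Proof.* *Asymmetry.* Suppose $j,k\in K$ and $w(K)\in\{j,k\}$. The frame of $T_K$ at $\{j,k\}$ has main fibre $\{\{j\},\{k\}\}$. Its other fibres are $\{\emptyset\}$, $\{\{j,k\}\}$ and the $V_i=\{v_i\cap\{j,k\}\}$. This frame does not depend on $K$, so Lemma 3 gives asymmetry. Consequently, for rich sets, $w(K)\in K'\subseteq K$ implies $w(K')=w(K)$.

*Transitivity.* Let $K_1$ witness $a\rhd b$ and $K_2$ witness $b\rhd c$. Then $w(K_1\cup K_2)$ is $b$ or $c$. It cannot be $b$, because $b\in K_2$. Hence $a\rhd c$.

*Totality.* Suppose $j\rhd k$, with $k<j$ and $S(k)=\pi S(j)$ for a permutation $\pi$. Copying repeatedly gives a $\rhd$-decreasing chain that moves left, with coalitions $\pi^rS(j)$. Since $\pi$ has finite order, transitivity shows that of two issues with coalition $S(j)$, the right one is higher. An issue $k>j$ with the same properties would give the opposite conclusion. So on one side of $j$, no issue $k$ of the same support size satisfies $j\rhd k$.

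Take a rich set $H$ of such issues on that side. For any other issue $k\notin H$, we have $w(H\cup\{j,k\})\notin H$. Thus $j$ and $k$ are comparable, and $H$ can always be chosen to avoid $k$.

Finally, all issues of that support size on that side are above $j$. Taking $j$ to be the highest element of a finite set gives the last claim. ∎

The comparison of two issues depends only on their coalitions and on which is further left. We can therefore insert fresh issues *just below* $j$, meaning below $j$ but above any given finite set of lower issues. It suffices to use the coalition $S(j)$ and positions close to $j$ on the appropriate side.

**Lemma 6.** *Let $X$ be a problem on a set $M\cup D$ of non-unanimous issues. Suppose that every issue of $M$ has a twin in $M$ and is $\rhd$-above every issue of $D$, and that some $x\in X$ contains $M$. Then $M\subseteq R(X)$.*

*Proof.* Put $y=R(X)$ and suppose $M\not\subseteq y$. The highest loser $j$ belongs to $M$. Insert $g\rhd l$ just below $j$. Form $X_1$ by joining to $X$, in turn:

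- a duel $T(g,l)$;
- a duel $T(g,k)$ for every $k\in x\setminus y$ other than $j$;
- a gadget for every issue $k\notin x\cup y$ of $X$.

OAS applies at each step, so $y_1=R(X_1)$ is the union of the separate outcomes. The set $y_1$ determines $X_1$. Indeed, every loser other than $j$ is determined by the winners of its duel or gadget, and $j$ is determined by its twin.

Form $X_2$ by also joining a duel $T(j,g)$, and a duel $T(l,k)$ for each $k\in y\setminus x\subseteq D$. Each of these pairs takes all four values in $X_1$. Hence $X_1$ and all the duels and gadgets are projections of $X_2$.

Adding all the new issues to $y_1$ gives a member of $X_2$. By Lemma 1, with $L$ the set of issues of $X_1$, this member is $R(X_2)$. It omits $j$.

Now let $x_2$ be the union of $x+l$, the auxiliary issues of all duels, and the outcomes of the gadgets. Then $x_2\in X_2$, since it omits exactly one issue of each duel. Every issue outside $x_2$ lies in $T(j,g)$, in some $T(l,k)$, or in a gadget. On each of these, $x_2$ restricts to the outcome. Lemma 1 gives $R(X_2)=x_2$, which contains $j$. This is a contradiction. ∎

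By Lemmas 5 and 6, every frame $F$ on $D$ is the frame of some problem $X$ at $D$. By Lemma 3, its *outcome* $\rho(F)=R(X)\cap D$ is well defined. It is a maximal member of the main fibre, and it commutes with copying.

**Lemma 7.** *Let $F^1,F^2$ be frames on $D_1,D_2$ whose outcomes agree on $D_1\cap D_2$. A block is a pair $(\mathcal B^1,\mathcal B^2)$ of non-empty sets of their respective fibres whose unions have the same projection on $D_1\cap D_2$. Fix a family of blocks in which every fibre occurs, and such that each of the pairs $(\Delta^1,\Delta^2)$ and $(V_i^1,V_i^2)$ occurs in a common block.*

*Let $F$ have as fibres the non-empty joins $\Phi^1\bowtie\Phi^2$ within blocks, with $\Delta=\Delta^1\bowtie\Delta^2$ and $V_i=V_i^1\bowtie V_i^2$. Then $\rho(F)=\rho(F^1)\cup\rho(F^2)$.*

*Proof.* List the blocks, with repetitions, so that block 0 contains the main fibres and block $i$ contains those of agent $i$. Choose three disjoint codes above $D_1\cup D_2$: a code $(b_r)$ for the blocks, and codes $(c^1_u)$, $(c^2_u)$ for the two lists of fibres. For $t=1,2$, put
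$$X_t=\{b_r\cup c^t_u\cup z:\ \Phi^t_u\in\mathcal B^t_r,\ z\in\Phi^t_u\}.$$
By Lemma 6, $R(X_t)=b_0\cup c_0^t\cup\rho(F^t)$. The block condition says that $X_1$ and $X_2$ have the same projection on their overlap. So OAS applies, and the frame of $X_1\bowtie X_2$ at $D_1\cup D_2$ is $F$. ∎

We use four operations on frames. Write $\Omega$ for the union of all fibres of a frame.

**Joining.** Suppose $\Omega^1$ and $\Omega^2$ have the same projection on the overlap and the outcomes agree there. With a single block, Lemma 7 shows that the frame of all non-empty joins has the union as its outcome.

**Closing.** Joining a frame with itself adds the non-empty pairwise intersections of fibres without changing the outcome. Adding a union $\Phi=\Phi_1\cup\Phi_2$ does not change it either. To see this, take both frames in Lemma 7 to be the enlarged frame. Use the blocks $(\{\Psi\},\{\Psi\})$ for the old fibres $\Psi$, and the blocks $(\{\Phi\},\{\Phi_1,\Phi_2\})$ and $(\{\Phi_1,\Phi_2\},\{\Phi\})$. The result is the original frame.

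The outcome therefore depends only on $\Delta$, the $V_i$, and the topology that the fibres generate on $\Omega$. From now on, we identify frames for which these coincide, and speak of *open sets*.

**Splitting.** Let $D=D_1\cup D_2$. Suppose the topology is generated by a family of open sets that covers $\Omega$ and includes $\Delta$ and the $V_i$, and that each member is the join of its projections on $D_1$ and $D_2$. These projections form two frames. If their outcomes agree on the overlap, their union is the outcome on $D$. This is Lemma 7 with one block per member of the family.

**Slicing.** Let $D'\subseteq D$. A *slice* of an open set is obtained by fixing the values outside $D'$. Take all non-empty slices as fibres, distinguishing the slice of $\Delta$ through $\rho(F)$ and the slice of $V_i$ through $v_i\cap D$. This frame has outcome $\rho(F)\cap D'$, since it is the frame at $D'$ of a realisation of $F$.

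The type of $k\in D$ can be read from the frame: $i\in B$ exactly when $(v_i\cap D)\oplus\{k\}\notin V_i$, and $k$ is retractable exactly when all open sets are closed under deleting it. Closing and slicing preserve types. Joining combines them by $\vee$, as in Observation 1.

## 5 Ranking the Issues

Assign a type $(S(k),B_k,e_k)$ to each $k\in D$, with $B_k\cap S(k)=\emptyset$ whenever $e_k=0$. A *standard frame* for these types is defined as follows.

- Its space is $2^D$.
- Its open sets are all families closed under deleting the issues with $e_k=0$.
- $V_i$ consists of the sets that agree with $v_i$ on every $k$ with $i\in B_k$.
- Its main fibre is any non-empty open set.

The issues then have the assigned types. Slices and joins of standard frames are standard.

Let $C(j,k)$ be the standard frame on two typed issues with main fibre $\{\emptyset,\{j\},\{k\}\}$. Its outcome is a singleton. Write $j\succ k$ if it is $\{j\}$.

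**Lemma 8.** *There is a scale such that $\succ$ ranks typed issues by level, and within each level by its direction.*

*Proof.* Consider a standard frame with main fibre $\{\emptyset,\{a\},\{b\},\{c\}\}$. Its outcome is a singleton, and slicing shows that this issue is above the other two. So $\succ$ is transitive on issues at distinct positions. It depends only on the two types and on which issue is further left.

For types, write $\lambda\succsim\mu$ if some issue of type $\lambda$ is above some issue of type $\mu$. This relation is complete. It is transitive because, by copying, the middle issue can be taken to be the same in both comparisons. If $\lambda$ is strictly above $\mu$, positions do not matter. If $\lambda\sim\mu$, then either the left issue always wins or the right one always does. Placing types $\lambda,\mu,\lambda$ in a row shows that the same direction holds between two issues of type $\lambda$. Hence each indifference class has one direction.

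Permutations of the agents act on the finite chain of classes and preserve its order. They therefore fix every class.

Next, let $\lambda\succsim\mu$ have the same coalition. We claim that $\lambda\vee\mu\sim\lambda$. Take $j$ and $k$ of type $\lambda$.

- Place them so that $j\succ k$. Join $C(j,k)$ with the standard frame on $j$ alone, of type $\mu$ and with main fibre $\{\emptyset,\{j\}\}$. Then $j$ has type $\lambda\vee\mu$ and still wins. So $\lambda\vee\mu\succsim\lambda$.
- Place them so that $k\succ j$. Then $k$ also wins when $j$ has type $\mu$. Joining these two versions of $C(j,k)$ gives $\lambda\succsim\lambda\vee\mu$.

Every type is the $\vee$ of the types below it among
$$(S,\emptyset,0),\qquad(S,\emptyset,1),\qquad(S,\{i\},1)\text{ with }i\in S,\qquad(S,\{i\},0)\text{ with }i\notin S.$$
These correspond to credentials $c=0,1,2,3$, and their classes depend only on $(|S|,c)$. This defines the scale. By the claim, the class of every type is its level. ∎

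From now on, "higher" and "lexicographic" refer to $\succ$. As before, we can insert issues just below $j$, now giving them the type of $j$.

**Proposition 2.** *The outcome of a standard frame is the lexicographic maximum of its main fibre.*

*Proof.* Suppose the outcome $y$ differs from the lexicographic maximum $x$. After slicing, we may assume $D=x\oplus y$. The highest issue $j$ belongs to $x$, and $y\neq\emptyset$ by maximality. Insert $h$ just below $j$. Let $w$ be the outcome of the standard frame on $D+h$ with main fibre $(\Delta+h)\cup2^D$.

If $h\in w$, slicing to $D$ gives $w=y+h$. Since $y+j\notin\Delta$, the slice on $\{j,h\}$ is $C(j,h)$. Its outcome is $\{h\}$, contradicting $j\succ h$.

If $h\notin w$, maximality gives $w=D$. The slice on $y+h$ then has outcome $y$. Its main fibre is $2^y\cup\{\{h\}\}$, because $x$ is maximal in $\Delta$. But this slice is the join of the frames $C(h,k)$ for $k\in y$, so its outcome is $\{h\}$. This is again a contradiction. ∎

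A frame has *core* $Q\subseteq D$ if its topological space and its sets $V_i$ are the products of their counterparts on $Q$ with standard ones on $D\setminus Q$. The main fibre may be any non-empty open set. Every frame has core $D$. Slicing to $D'$ turns a core $Q$ into a core $Q\cap D'$. When we add fresh typed issues to a frame, we take the product with their standard space and sets $V_i$, which preserves the core.

**Proposition 3.** *The outcome of every frame is the lexicographic maximum of its main fibre.*

*Proof.* We use induction on the size of a core $Q$. Proposition 2 covers $Q=\emptyset$. Let $Q\neq\emptyset$. Slicing away one issue of $Q$, the induction hypothesis gives:

> (∗) In any frame with core $Q$, the outcome is lexicographically at least as great as every member of the main fibre that agrees with it on some issue of $Q$.

Suppose the outcome $y$ differs from the lexicographic maximum $x$. By (∗), they disagree on all of $Q$. After slicing, $D=x\oplus y$, and the highest issue $j$ belongs to $x$. Again by (∗):

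> (†) Every member of $\Delta$ containing $j$ agrees with $x$ on all of $Q$.

Suppose first that $Q=\{q\}$. In the topology on $Q$, the set $\{\emptyset\}$ is open. Otherwise $\Delta$ would be closed under adding $q$, whereas one of its maximal members $x,y$ omits $q$. The set $\{\{q\}\}$ is open exactly when $q$ is not retractable. So the frame is standard, contradicting Proposition 2.

Now let $|Q|\ge2$. Call $z\in\Omega$ *mixed* if it agrees with $x$ on some issue of $Q$ and with $y$ on another.

**Case 1: $j\in Q$, and some mixed $z$ contains $j$.** Add $h$ just below $j$, and use the main fibre $(\Delta+h)\cup\Omega$. Its lexicographic maximum is $x+h$. Let $w$ be the outcome.

If $w$ agreed with $y$ on all of $Q$, it would omit $j$, and $z$ would contradict (∗). So $w$ agrees with $x$ somewhere on $Q$, and (∗) gives $w=x+h$. Slicing to $D$ shows that the original outcome is $x$, a contradiction.

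**Case 2: there is a mixed set, but Case 1 fails.** Choose a mixed $z$ omitting $j$; if $j\notin Q$, we can simply delete $j$. Choose $q\in Q$ on which $z$ agrees with $x$. Then $q\ne j$. We first modify the counterexample, keeping its core and types, so that
$$Z=\{u\in\Omega: j\notin u,\ u\text{ agrees with }x\text{ on }q\}$$
is open.

*The condition on $j$.* If $j\notin Q$, the set $\{u\in\Omega:j\notin u\}$ is already open. Let $j\in Q$. Then $y\cap Q=\emptyset$. Indeed, for $k\in y\cap Q$, an agent in the intersection of the majorities $S(j)$ and $S(k)$ would report a mixed set containing $j$. Take an open product neighbourhood of $y$ inside $\Delta$. By maximality of $y$, its factor on $Q$ is $\{\emptyset\}$. So some non-empty open set has no member containing $j$.

Join the frame with a copy that shares only $j$. The outcome is $y$ together with its copy. Now split this join along the same two sets of issues, using the non-empty joins of open sets as the generating family. The two projected frames are copies of each other, so their outcomes agree on $j$. Hence the frame projected on $D$ has outcome $y$.

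This projected frame has the original $\Delta$ and $V_i$. Its topology is generated by the original open sets, by $\{u:j\notin u\}$, and possibly by $\{u:j\in u\}$. The last set is added only if all members of some non-empty original open set contain $j$, in which case $j$ was not retractable. Thus types and core are unchanged. We continue with this frame.

*The condition on $q$.* If $q\in y$, join with the standard frame on $q$ alone, of the same type and with main fibre $\{\emptyset,\{q\}\}$. This makes $\{u:q\notin u\}$ open and preserves the main fibre and the outcome.

If $q\in x$, then $q$ is not retractable, since $x-q\in\Delta$ would contradict (†). Insert $g$ just below $j$ and join with $C(g,q)$. This makes $\{u:q\in u\}$ open. The outcome becomes $y+g$, while (†) shows that the lexicographic maximum remains $x$. Rename $D+g$ and $y+g$ as $D$ and $y$.

In both situations, the types, the core and (†) are preserved, and $Z$ is now open. Add $l\succ h$ just below $j$, and use the main fibre
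$$(\Delta+h)\ \cup\ (Z+l)\ \cup\ \Delta\ \cup\ Z.$$
This set is open, and its lexicographic maximum is $x+h$. Let $w$ be the outcome.

If $w$ agreed with $y$ on all of $Q$, it would omit $j$ by (†), and it would omit $l$ by the definition of $Z$. Then $z+l$ would contradict (∗). So (∗) gives $w=x+h$. Slicing to $D$ shows that the outcome for $\Delta$ is $x$, a contradiction.

**Case 3: there is no mixed set.** Any two issues have a common supporter, so $Q$ cannot meet both $x$ and $y$. Hence $\Omega|_Q=\{\emptyset,Q\}$. Every issue of $Q$ therefore has $e=1$ and has all agents in $B$. Let $p$ be the highest issue of $Q$, and let $q$ be another.

In each subcase below, we join with a standard frame that shares only $q$. This makes the topology on $Q$ discrete and makes each $V_i|_Q$ a singleton. The topology then has a base of products of one-issue sets, and the $V_i$ are such products too. To split, we only need to check the main fibre. The projected frames retain the types of their issues.

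*Suppose $Q\subseteq y$.* Insert $l$ just below $q$, and join with the standard frame with main fibre $\{\emptyset,\{q,l\}\}$. The outcome is $y+l$. Split along
$$D_1=(D\setminus Q)\cup\{l,q\},\qquad D_2=(D-q)+l.$$
This is possible because, on the main fibre, the shared issue $l$ determines all of $Q$. Both parts have smaller cores, so their outcomes are lexicographic maxima. By (†), both outcomes equal $x$. The outcome of the whole is therefore $x$, a contradiction.

*Suppose $Q\subseteq x$.* Insert $g\succ l$ just below $p$, and join with the standard frame with main fibre $\{\{g\},\{l,q\}\}$. That frame has outcome $\{g\}$ by Proposition 2, so the join has outcome $y+g$. Split along
$$D_1=(D\setminus Q)\cup\{p,g,l\},\qquad D_2=(Q-p)+l,$$
which is possible for the same reason. The first part has core $\{p\}$. By induction its outcome contains $j$, and so contains $l$ by (†). The second part has main fibre $\{\emptyset,D_2\}$, and hence outcome $D_2$. The two outcomes agree on $l$. So the outcome of the whole contains $j$, a contradiction. ∎

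*Proof of Theorem 1.* Proposition 1 gives one direction. For the other, take the scale from Lemma 8. Let $X$ be a problem and $D$ its set of non-unanimous issues. By unanimity, the main fibre at $D$ represents exactly the members of $X$ that contain all unanimous issues. Types in this frame are the same as in $X$. By Proposition 3, $R(X)\cap D$ is the lexicographic maximum of that fibre. Thus $R(X)$ is the outcome of the graded ranked agenda rule. ∎

## 6 Consequences

For each odd $n\ge3$, there are only finitely many admissible OAS rules. Each is a version of ranked pairs on the preference agenda, with the priorities of Definition 2, even though that agenda has no non-trivial decomposition [7].

One further condition singles out RA. Call $R$ *swap efficient* if no $J\in\mathcal J_{\mathcal A}$ differing from $R(P)$ on exactly two issues has greater total support $\sum_{\varphi\in J}N(P,\varphi)$.

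**Corollary 1.** *Let $n\ge3$ be odd. An admissible OAS rule is swap efficient if and only if $R(P)\in\mathrm{RA}(P)$ for every agenda and profile. Moreover, $\mathrm{RA}(P)$ is exactly the set of outcomes returned by such rules under the possible listings of the issues.*

*Proof.* Suppose $k\succ j$ but $|S(k)|<|S(j)|$. In a realisation of $C(j,k)$, exchanging $k$ for $j$ in the outcome increases total support. So swap efficiency forces $\succ$ to respect strict differences in support, and the rule selects from RA.

Conversely, suppose $J$ differs on two issues from an outcome of RA. The greedy procedure followed the majority on the earlier of the two, and that majority is at least as large as the other. So $J$ does not have greater total support.

Finally, the scale that compares only supports produces every outcome of RA as the listing varies. ∎

One motivation for separability was computational. However, the $\Delta_2^p$-completeness of RA with fixed tie-breaking [3] extends to the whole class.

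**Corollary 2.** *Fix an odd $n\ge3$ and an admissible OAS rule $R$. Given a constrained agenda, a profile $P$ and a judgment $\varphi$, deciding whether $\varphi\in R(P)$ is $\Delta_2^p$-complete.*

*Proof.* Credentials and greedy steps can be computed with polynomially many satisfiability queries.

For hardness we use Krentel's theorem [6]: it is $\Delta_2^p$-complete to decide whether the lexicographically greatest model of a satisfiable formula $\psi(p_1,\dots,p_r)$ makes $p_r$ true. Take atomic issues $h_1,\dots,h_n,p_1,\dots,p_r$ and a twin of each. Agent $i$ rejects $h_i$, and agent 1 also rejects all the $p_t$. All other atoms are accepted, with twins treated alike. Let $\Gamma$ require that twins be equivalent, and that either $h_1\wedge\dots\wedge h_n\wedge\psi$ holds or the valuation is that of an agent.

Every majority judgment has support $n-1$ and holds all four credentials, so all have the same level. List the issues so that the rule considers $h_1,\dots,h_n,p_1,\dots,p_r$ first, in this order. It accepts all the $h_i$ and then selects the lexicographically greatest model of $\psi$. ∎

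## 7 Discussion

Within the admissible resolute rules, OAS amounts to deciding issues in order of priority, and Theorem 1 describes all the priorities that can be used. The proof repeatedly enlarges an agenda and decomposes the result in two different ways. The step in which a frame is joined to its own copy resembles the copying argument of Zhang and Yeung for information inequalities [13], and our joins are the lossless joins of database theory [5].

Unanimity, anonymity and majority-preservation are each needed. Greedy acceptance in plain list order violates only unanimity. Giving priority, after the unanimous judgments, to the majority judgments shared by agent 1 violates only anonymity. Aiming at the minority judgment on each non-unanimous issue violates only majority-preservation. All three rules satisfy OAS by the argument of Proposition 1.

The theorem uses the fact that a rule is defined on all constrained agendas. It does not classify irresolute rules such as MC, for which the hypothesis of OAS is met less often, nor the rules that satisfy only non-overlapping agenda separability. Those parts of the question raised in [7] are not settled here.
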